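\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\cF{\mathcal{F}}
\def\cX{\mathcal{X}}
\def\cred{\mathscr{C}(\mu)}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Optimal consistency of model-free generalized fiducial inference\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model-free generalized fiducial (GF) inference turns the ranks used in conformal prediction (CP) into lower and upper probabilities for arbitrary events. These probabilities are known to be consistent when the data are real-valued and continuous and each datum is its own nonconformity score. For other scores they can be vacuous at every sample size. In this paper, a randomized nonconformity measure on $\R^d$ is constructed whose focal sets have exactly the Dirichlet coverages of the Dempster--Hill intervals, and whose entire credal set concentrates around the true distribution at rate $n^{-1/\max\{d,2\}}$. The bound is non-asymptotic, has no logarithmic factor, and is uniform over all distributions and all semialgebraic events of bounded complexity. The same measure adapts to data on an unknown algebraic set of lower dimension. A matching lower bound shows that, for $d\ge3$ and any distribution with a density, no nonconformity measure with these coverages does better. Finally, the construction can reproduce the CP sets of any given score function, at any fixed number of levels, with no loss in rate.
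\end{abstract}

\section{Introduction}\label{sec:intro}

A CP set comes with a finite-sample coverage guarantee \citep{vovk2005}, but an analyst will often want the probability of some other event, for example that two measurements both exceed their safety limits. The model-free GF framework of \citet{williams2023} supplies an answer. The possible ranks of a future observation among $n$ observed ones split the sample space into $n+1$ {\em focal sets}, and each is given mass $1/(n+1)$. Every event then has a lower and an upper probability, and the distributions lying between these bounds form the {\em credal set}.

Two kinds of guarantees are proved by \citet{williams2023}. The first is validity: for continuous exchangeable data, the GF contour is a conformal p-value function. The second is consistency, and it is obtained for continuous real-valued data with the identity score. In that case, each member of the credal set estimates the distribution function at a fixed point with error $o_p(n^{-\gamma})$ for all $\gamma<1/2$, and the true probability of each focal set, called its {\em coverage}, has the beta$(1,n)$ distribution. Both consistency proofs use the order of the real line, and Section~\ref{sec:framework} shows that natural scores fail to be consistent once that order is abandoned.

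In this paper, the consistency theorems are extended to $\R^d$ at the optimal rate, while the identity between GF and CP is retained. A nonconformity measure is constructed for which the coverages have the same law as on the line, and for which every member of the credal set is within $O_p(n^{-1/\max\{d,2\}})$ of the truth (Theorem~\ref{thm:main}). The error bound holds simultaneously for all orthants, half-spaces, ellipsoids, and other events described by a bounded number of polynomial inequalities of bounded degree. Nothing is assumed about the distribution, which may be singular or have atoms. The rate cannot be improved (Theorem~\ref{thm:lower}): with beta coverages, root-$n$ consistency of the credal set extends from the line to the plane, and no further. The construction uses auxiliary uniform variables, which can be dispensed with for continuous data if part of the sample is held out (Corollary~\ref{cor:split}). Three areas of earlier work are closely related.

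First, the identity score gives the Dempster--Hill procedure \citep{dempster1963,hill1968} that underlies nonparametric predictive inference \citep{augustin2004}. Multivariate partitions with the same coverages are the {\em statistically equivalent blocks} of \citet{wald1943}, \citet{tukey1947}, and \citet{fraser1951}. The focal sets constructed below are blocks of this kind. What is new is a way of choosing the cuts so that few blocks straddle the boundary of any event.

Second, conformal predictive distributions \citep{vovk2019} can be universally consistent for a real-valued response \citep{vovk2022}. Multivariate versions of the Dempster--Hill procedure have recently been proposed by \citet{ndiaye2025}, who obtains exact calibration through optimal transport, and by \citet{bissiri2026}, whose rule has Hill marginals. To my knowledge, no earlier multivariate construction bounds the error of the whole credal set uniformly over distributions, even for half-planes.

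Third, partitions of a {\em given} point set that are crossed in few parts by every hyperplane or algebraic hypersurface are well understood \citep{chazelle1989,matousek1992,agarwal2013,tidor2024}. Those partitions are built after inspecting all of the points, so they can change completely when a candidate value is inserted, and they give no control over focal sets. The reweighting and test-set ideas of \citet{chazelle1989} and \citet{matousek1992} are borrowed here, as is a partitioning theorem of \citet{guth2015}. The additional ingredient is a way of finding a well-populated cell {\em without looking at the points still to be ranked}, by following a point that is exchangeable with them.

Section~\ref{sec:framework} reviews the framework and gives two motivating examples. The nonconformity measure is built in Section~\ref{sec:construction}. Section~\ref{sec:imprecision} contains the main theorem, the lower bound, and the connection to split CP. Limitations are discussed in Section~\ref{sec:conclusion}, and measurability is treated in the Appendix.

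\section{Validity, consistency, and imprecision}\label{sec:framework}

Write $N:=n+1$. A nonconformity measure $\Psi$ assigns to each of $N$ points $z_1,\dots,z_N$ a score $t_i$ that depends on $z_i$ and on the unordered collection of the other points. Given data $z_1,\dots,z_n$, the rank of a candidate $z=z_N$ is $1+\sum_{i\le n}1\{t_i<t_N\}$, and the focal sets are
\[
A_n(v):=\{z:\text{rank}(z)=v\},\qquad v\in\{1,\dots,N\}.
\]
When these are nonempty, the model-free GF belief and plausibility functions are
\[
\underline\mu(B):=\frac1N\sum_{v=1}^N1\{A_n(v)\subseteq B\},\qquad
\overline\mu(B):=\frac1N\sum_{v=1}^N1\{A_n(v)\cap B\ne\emptyset\}.
\]
Two facts from \citet{williams2023} are needed. The GF contour, $\{N+1-\text{rank}(z)\}/N$, equals the conformal p-value $N^{-1}\sum_{i\le N}1\{t_i\ge t_N\}$. The credal set $\cred$ consists of the probability measures $\Delta$ with $\Delta\{A_n(v)\}=1/N$ for all $v$. In particular, $\underline\mu(B)$ and $\overline\mu(B)$ are the extreme values of $\Delta(B)$ over $\cred$. Their difference is called the {\em imprecision} of $B$.

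Validity does not imply that the imprecision vanishes. For continuous real data and the score $|y|$, every focal set is symmetric about zero, so the event $(0,\infty)$ has belief $0$ and plausibility $1$ for every $n$.

In the plane, a natural remedy is the partition of \citet{wald1943}. For $N=m^2\ge4$, divide the points into $m$ equal groups by their first coordinate, and rank each group by the second coordinate. The focal sets are rectangles, and each quadrant has imprecision at most $2/m$. Suppose, however, that the data are continuously distributed on the diagonal. Then the diagonal passes through the interior of every rectangle, and the half-plane below it has belief $0$ and plausibility $1$. This suggests that the shapes of the focal sets should be learned from the data.

\begin{definition}
For an integer $b\ge1$, let $\cS_b$ be the class of subsets of $\R^d$ in which membership is determined by the signs, in $\{-1,0,1\}$, of at most $b$ polynomials of degree at most $b$. A polynomial {\em crosses} a set if its sign is not constant on that set.
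\end{definition}

\begin{assumption}\label{ass:variety}
The observations lie in a set $\cV\subseteq\R^d$ that is defined by polynomial equations of degree at most $b$ and has real dimension at most $k$, where $2\le k\le\max\{d,2\}$.
\end{assumption}

Assumption~\ref{ass:variety} always holds with $\cV=\R^d$ and $k=\max\{d,2\}$. Smaller values of $k$ cover, for instance, directional and compositional data. Throughout, $C$ and $c$ denote positive constants that depend only on $d$ and $b$ and may change from line to line.

As in smoothed CP, each observation is given auxiliary {\em marks}. Put $Z_i:=(Y_i,\tau_i,\xi_i)$, where the $\tau_i$ and $\xi_i$ are independent uniform$(0,1)$ variables, independent of the data. The GF construction is applied to the $Z_i$, and an event $B\subseteq\R^d$ is identified with $B\times(0,1)^2$. The symbol $P$ denotes the law of an observation, with or without its marks, and $P_n$ is the empirical measure. The $\R^d$ component of a marked point is its {\em location}. A polynomial crosses a set of marked points if it crosses the set of their locations.

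\section{Constructing focal sets that are rarely crossed}\label{sec:construction}

\subsection{Statistically equivalent blocks}

Let $\cX:=\R^d\times(0,1)$. A {\em key} is a function $\phi(y,\tau)=a(y)+\tau$ on $\cX$, where $a$ is Borel and integer-valued. Points with distinct marks $\tau$ thus have distinct keys. A {\em peeling rule of length $M$} performs $M-1$ steps. At step $v$ it chooses a key $\phi_v$, using only side information and the points already removed, and it removes the remaining point with the smallest key. Applied to $M$ points with distinct marks, the rule gives rank $v$ to the point removed at step $v$, and rank $M$ to the survivor.

Applied instead to $M-1$ points $W_1,\dots,W_{M-1}$ with distinct marks, called {\em targets}, the rule removes all of them, in some order $W^1,\dots,W^{M-1}$. This defines {\em blocks} $S_v$ and {\em remainders} $R_v$ by $R_0:=\cX$,
\[
S_v:=\{x\in R_{v-1}:\phi_v(x)\le\phi_v(W^v)\},\qquad R_v:=R_{v-1}\setminus S_v\qquad(v<M),
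\]
and $S_M:=R_{M-1}$. The following lemma is essentially due to \citet{tukey1947} and \citet{fraser1951}.

\begin{lemma}\label{lem:peel}
\begin{enumerate}
\item[(a)] If the mark of $x$ differs from those of the targets, then $x$ has rank $v$ among $W_1,\dots,W_{M-1},x$ if and only if $x\in S_v$.
\item[(b)] $W^v\in S_v$ for $v<M$, and every block contains points with infinitely many different marks.
\item[(c)] Suppose that, given the side information, the targets are iid from a law $\nu$ under which $\tau$ has a continuous distribution. Then $(\nu(S_1),\dots,\nu(S_M))$ is conditionally Dirichlet$(1,\dots,1)$.
\end{enumerate}
\end{lemma}
\begin{pf}
Until $x$ is removed, the runs with and without $x$ remove the same points, and so they use the same keys. This gives (a). The targets that survive step $v-1$ lie in $R_{v-1}$, whence $W^v\in S_v$. Since $R_{v-1}$ is defined by strict inequalities, slightly decreasing the mark of $W^v$ keeps it in $S_v$, and slightly increasing the mark of $W^{M-1}$ moves it into $S_M$. This gives (b). Given the first $v-1$ removals, the other $M-v$ targets are iid from $\nu(\cdot\mid R_{v-1})$, under which $\phi_v$ has a continuous distribution. Hence $\nu(S_v)/\nu(R_{v-1})$ is beta$(1,M-v)$ independently of the past, which is the stick-breaking form of (c).
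\end{pf}

\subsection{Test polynomials and polynomial partitions}

The next lemma reduces the set of all polynomials of a given degree to a finite family, in the spirit of the test set lemma of \citet{matousek1992}. Fix $M$ {\em test points} and a degree $D\ge1$, and let $L:=\binom{D+d}{d}$ be the dimension of the space of polynomials of degree at most $D$. List $M+L$ linear functionals on this space: evaluation at the location of each test point, and the $L$ coefficients. Let $\cT_D$ consist of the polynomials that have a unit coefficient vector and are annihilated by some $L-1$ linearly independent functionals from the list. Then
\[
1\le|\cT_D|\le2\binom{M+L}{L-1}\le(M+L)^L.
\]
The {\em zone} of a tuple $(g_1,\dots,g_L)$ is the set of $y$ such that $g_i(y)>0>g_j(y)$ for some $i,j$.

\begin{lemma}\label{lem:test}
For every nonzero polynomial $g$ of degree at most $D$, there are $g_1,\dots,g_L\in\cT_D$ whose zone contains no test point, such that any set crossed by $g$ is either crossed by some $g_i$ or contained in the zone.
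\end{lemma}
\begin{pf}
Consider the polynomials $h$ such that, for each listed functional $\ell$, $\ell(h)=0$ if $\ell(g)=0$ and $\ell(g)\ell(h)\ge0$ otherwise. They form a polyhedral cone containing $g$. The cone is pointed because the coefficients are in the list, and its extreme rays are generated by members of $\cT_D$. By Carath\'eodory's theorem, $g$ is a combination with strictly positive coefficients of $L$ such generators, repetitions allowed. No two members of the cone have opposite signs at a test point, so the zone contains no test point. Now suppose that each $g_i$ has constant sign on a set. If both $+1$ and $-1$ occur among these signs, the set lies in the zone. Otherwise $g$ has constant sign on it.
\end{pf}

Two published results are used next. In both, $r\ge1$ is an integer.
\begin{itemize}
\item \citet[Theorem 0.3]{guth2015}: if $\Gamma$ is a finite set of hypersurfaces in $\R^d$, each defined by a polynomial of degree at most $2D$, then there is a nonzero polynomial $f$ of degree at most $r$ such that each connected component of $\{f\ne0\}$ meets at most $C_{d,D}|\Gamma|/r$ members of $\Gamma$.
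\item \citet[Theorem 1.1]{barone2012}: if $\cV$ is as in Assumption~\ref{ass:variety} and $f$ has degree at most $r$, then $\cV\cap\{f\ne0\}$ has at most $Cr^k$ connected components.
\end{itemize}
The data may lie on $\{f=0\}$, or on the zero set of a test polynomial. The following lemma deals with both possibilities by a perturbation argument.

\begin{lemma}\label{lem:cut}
For $D\in\{1,\dots,J\}$, let $Q_D$ be a probability distribution on $\cT_D$. Let $\delta>0$, and let $G\subseteq\R^d$ be such that $g(y)=0$ or $|g(y)|\ge\delta$ for all $y\in G$ and $g\in\cT_1\cup\dots\cup\cT_J$. Then there are finite partitions $\cP_0=\{\R^d\},\cP_1,\dots,\cP_J$ of $\R^d$ into semialgebraic cells such that
\begin{enumerate}
\item[(a)] $Q_D\{g:g\text{ crosses }K\cap G\}\le C'_{d,D}\,2^{-j}$ for all $K\in\cP_j$ and $D\le J$;
\item[(b)] every set $\cV$ as in Assumption~\ref{ass:variety} meets at most $C2^{jk}$ cells of $\cP_j$.
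\end{enumerate}
\end{lemma}
\begin{pf}
Suppose that $O$ is connected and that $g\in\cT_D$ crosses $\overline O\cap G$. Then $|g|\ge\delta$ at one point of $\overline O$, while at another $g$ is zero or has the opposite sign. Since $g(O)$ is an interval,
\begin{equation}\label{eq:levels}
O\text{ meets }\{g^2=\theta^2\}\text{ for every }\theta\in(0,\delta).
\end{equation}
In particular, if $g$ crosses $G$, then these level sets are nonempty and pairwise disjoint hypersurfaces.

Fix $j\ge1$ and $D\le j$. For each $g\in\cT_D$ that crosses $G$, select $\lceil|\cT_D|Q_D(g)\rceil$ of its level sets in (\ref{eq:levels}), so that all the selected sets are distinct. At most $2|\cT_D|$ sets are selected. Let $f_D$ be given by Guth's theorem for this collection, with $r=2^{j-D}$, and put $f:=f_1\cdots f_j$. The degree of $f$ is less than $2^j$. Each component $O$ of $\{f\ne0\}$ lies in a component of $\{f_D\neq0\}$, so (\ref{eq:levels}) gives
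\begin{equation}\label{eq:closed}
Q_D\{g:g\text{ crosses }\overline O\cap G\}\le2C_{d,D}\,2^{D-j}.
\end{equation}

Choose $w\in\R^d$ at which the leading homogeneous part of $f$ is nonzero. For every $y$, the polynomial $\epsilon\mapsto f(y+\epsilon w)$ is nonzero, so $y+\epsilon w$ lies in a single component $O$ for all small $\epsilon>0$. Assign $y$ to a cell indexed by $O$. This defines $\cP_j$. The cell is contained in $\overline O$, so (\ref{eq:closed}) proves (a) for $D\le j$. For $D>j$, use $1\le2^{D-j}$.

Finally, choose one point of $\cV$ in each cell that $\cV$ meets, and translate these points by a common small $\epsilon w$. They then lie on $\cV+\epsilon w$ and in distinct components of $\{f\ne0\}$. Thus (b) follows from the Barone--Basu bound.
\end{pf}

\subsection{The nonconformity measure}

The peeling rule below works in rounds. Each round puts more weight on the test polynomials that have crossed many blocks so far, and then cuts its blocks from cells that little of this weight crosses. The cells must contain enough targets, but a peeling rule is not allowed to inspect them. It therefore uses the cells that contain an {\em anchor}, an additional point that will turn out to be exchangeable with the remaining targets.

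\begin{algo}[A peeling rule of length $M$]\label{alg:peel}
The side information consists of test points $X_1,\dots,X_M$ and anchors $X'_1,\dots,X'_M$ in $\cX$. If $M<66^4$, ignore it and use the key $\tau$ at every step. Otherwise proceed as follows.
\begin{enumerate}
\item Put $J:=\lceil\log_2M\rceil$ and form $\cT_1,\dots,\cT_J$ from the test points. Let $\omega(y)$ be the minimum of $1$ and the nonzero values $|g(y)|$, for $g\in\cT_1\cup\dots\cup\cT_J$. Perform one step with the key $\lfloor\log_2\omega(y)\rfloor+\tau$. Let $\delta$ be the value of $2^{\lfloor\log_2\omega\rfloor}$ at the removed point, and put $G:=\{\omega\ge\delta\}$.
\item Put $r_1:=M-1$, $\Lambda_1:=0$, and $\eta:=1/(33M^{1/4})$. For $t=1,2,\dots$, while $r_t>\sqrt M$, carry out round $t$:
\begin{enumerate}
\item Let $Q_{D,t}(g)\propto\exp\{\eta\Lambda_t(g)\}$ on $\cT_D$, and take partitions $\cP_0,\dots,\cP_J$ from Lemma~\ref{lem:cut}.
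\item Select the first anchor that lies in the current remainder and has not been selected before. If there is none, go to 3. Let $K_j$ be the cell of $\cP_j$ containing its location.
\item Perform $s_t:=\lceil32(M/r_t)^{1/2}\rceil$ steps with the key $\tau-\max\{j:y\in K_j\}$. Let $U_t$ be the union of the $s_t$ blocks so formed.
\item Put $\Lambda_{t+1}(g):=\Lambda_t(g)+s_t1\{g\text{ crosses }U_t\}$ and $r_{t+1}:=r_t-s_t$.
\end{enumerate}
\item Use the key $\tau$ for all remaining steps.
\end{enumerate}
\end{algo}

The first step ensures that $R_1\subseteq G\times(0,1)$. The schedule $(r_t,s_t)$ is deterministic. At the start of round $t$ there are $r_t$ blocks still to be formed, and $r_t-1$ targets remain. The round can be completed because
\begin{equation}\label{eq:size}
s_t\le33(M/r_t)^{1/2}\le\eta^{-1}\le\sqrt M/2<r_t/2.
\end{equation}
Comparison with an integral also gives
\begin{equation}\label{eq:integral}
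\sum_ts_tr_t^{-a}\le\frac{M^{1-a}}{1-a},\qquad0<a<1.
\end{equation}

The side information is taken from the sample itself. Put $n_0:=0$, $n_1:=2$, and $n_{h+1}:=\min\{N,\lfloor3n_h/2\rfloor\}$, stopping at $n_H=N$. Let $M_h:=n_h-n_{h-1}$, so that $2M_h\le n_{h-1}$ for $h\ge2$. Since $n_{h+1}\ge4n_h/3$ except possibly at the last index,
\begin{equation}\label{eq:batches}
H\le C\log N,\qquad\sum_{h=1}^HM_h^a\le CN^a\quad\text{for }a\in[1/3,1].
\end{equation}

\begin{definition}\label{def:psi}
The nonconformity measure $\Psi^\star$ scores $N$ points of $\R^d\times(0,1)^2$ as follows. If two of them share a value of $\tau$ or of $\xi$, all scores are $0$. Otherwise, sort the points by $\xi$, and let batch $h$ consist of positions $n_{h-1}+1,\dots,n_h$. Rank batch $h$ by Algorithm~\ref{alg:peel} with $M=M_h$, using positions $1,\dots,M_h$ as test points and positions $M_h+1,\dots,2M_h$ as anchors (the first batch needs neither). A point with rank $v$ in batch $h$ has score $n_{h-1}+v$.
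\end{definition}

This definition treats the $N$ points symmetrically, and it does not involve $b$, $k$, or $\cV$.

\section{Characterizing the imprecision}\label{sec:imprecision}

\begin{theorem}\label{thm:main}
The model-free GF distribution based on $\Psi^\star$ has the following properties, for all $n\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] All focal sets are almost surely nonempty. If $Y_1,\dots,Y_{n+1}$ are exchangeable, continuous or not, then the rank of $Z_{n+1}$ is exactly uniform on $\{1,\dots,n+1\}$, and the GF contour is a conformal p-value function.
\item[(ii)] For any fixed data satisfying Assumption~\ref{ass:variety}, with probability taken over the marks,
\[
\Pr\Big(\sup_{\Delta\in\cred}\sup_{B\in\cS_b}|\Delta(B)-P_n(B)|>Cn^{-1/k}+\epsilon\Big)\le2e^{-cn\epsilon^{3/2}}.
\]
\item[(iii)] If $Y_1,\dots,Y_n$ are iid from any $P$, then $(P\{A_n(1)\},\dots,P\{A_n(n+1)\})$ is Dirichlet$(1,\dots,1)$. Moreover, under Assumption~\ref{ass:variety},
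\begin{equation}\label{eq:main}
\Pr\Big(\sup_{\Delta\in\cred}\sup_{B\in\cS_b}|\Delta(B)-P(B)|>Cn^{-1/k}+\epsilon\Big)\le3e^{-cn\epsilon^2}.
\end{equation}
\end{enumerate}
\end{theorem}

By (iii), each coverage is beta$(1,n)$, so the focal-set concentration theorem of \citet{williams2023} holds for $\Psi^\star$ without change. For $k=2$ and $\gamma<1/2$, inequality (\ref{eq:main}) bounds the probability of an error exceeding $\epsilon n^{-\gamma}$ by $3\exp(-c\epsilon^2n^{1-2\gamma})$ for large $n$. Up to the values of the constants, this is the inequality obtained there for one half-line and continuous real data. Here it holds for all of $\cS_b$ at once, and for every distribution on the line, the plane, or an algebraic surface.

The proof rests on the next lemma.

\begin{lemma}\label{lem:cross}
Suppose that the $3M-1$ test points, anchors, and targets of Algorithm~\ref{alg:peel} are jointly exchangeable, have distinct marks, and have locations satisfying Assumption~\ref{ass:variety}. Let $\kappa$ be the largest number of blocks crossed by a polynomial of degree at most $b$. Then, for all $u\ge0$,
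\[
\Pr\big\{\kappa>C(M^{1-1/k}+u)\big\}\le C\exp\big(-cu^{3/2}M^{-1/2}\big).
\]
\end{lemma}
\begin{pf}
Let $L:=\binom{b+d}{d}$. Since $\kappa\le M$ and $\sqrt M\le M^{1-1/k}$, it may be assumed that $M\ge\max\{66^4,2^b,2L^2\}$ and $\sqrt M\le u\le M$. Let $T$ be the number of indices $t$ with $r_t>u$.

\medskip\noindent{\em 1. Symmetry.} Condition on the test points and on the unordered pool of anchors and targets. The pool is then assigned uniformly at random to the $M$ anchor positions and the $M-1$ target positions. At any moment of the run, call a pool point {\em live} if it lies in the current remainder and has not been selected as an anchor. All unremoved targets are live. Let $\cF$ record the run so far, together with the positions of all points that are not live.

Permuting the live points among their positions does not alter the run so far. Indeed, at each earlier step every live point had a larger key than the target that was removed, so that target is still the minimizer. At each earlier selection of an anchor, the set of positions holding a point of the remainder is unchanged, so the same position is selected, and the point in it has not been moved. Consequently,
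\begin{equation}\label{eq:sym}
\text{given }\cF,\text{ the live points are arranged uniformly at random in the live positions.}
\end{equation}

\medskip\noindent{\em 2. The supply of anchors.} A selection reduces the number of live anchors by one. A step reduces it by the number of live anchors that precede the first target in the order of the key. By (\ref{eq:sym}), the conditional law of this reduction depends only on the numbers of live anchors and live targets. The probability of running out of anchors within $T$ rounds therefore depends on neither the pool nor the keys. It can be computed in the model in which the marks are iid uniform and every key is $\tau$.

In that model, the remainder at the start of round $t$ is given by an interval of marks, whose length $\rho_t$ is distributed as the $r_t$-th smallest of $M-1$ uniform variables. Thus
\[
\Pr\Big(\rho_t<\frac{r_t}{4M}\Big)\le\binom{M-1}{r_t}\Big(\frac{r_t}{4M}\Big)^{r_t}\le(e/4)^{r_t}.
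\]
Outside an event of probability at most $4(e/4)^u$, it follows that $\rho_t\ge r_t/(4M)$ for all $t\le T$. Then, by (\ref{eq:integral}),
\[
\sum_{t\le T}\frac1{\rho_t}\le4M\sum_{t\le T}\frac{s_t}{32(Mr_t)^{1/2}}\le\frac M4.
\]
Extend the anchors to an infinite iid sequence. The remainders decrease, so an anchor that has been passed over is never selected. Given the targets, the gaps between successive selected indices are therefore independent geometric variables with success probabilities $\rho_t$. For $0\le\lambda\le\rho_t/2$, such a variable has moment generating function at most $\rho_t/(\rho_t-\lambda)\le e^{2\lambda/\rho_t}$. Taking $\lambda=u/(8M)$, the first $T$ gaps sum to more than $M$ with probability at most $e^{-\lambda M+\lambda M/2}=e^{-u/16}$. Hence the first $T$ rounds all take place, except with probability at most $Ce^{-cu}$.

\medskip\noindent{\em 3. The cost of a round.} Return to Algorithm~\ref{alg:peel}. Let $q_t:=Q_{b,t}\{g:g\text{ crosses }U_t\}$, with $q_t:=0$ if round $t$ does not take place. Let $\cF_t$ be $\cF$ just before the anchor of round $t$ is selected. It determines the partitions and whether an anchor is available. Suppose that one is, and let $j^\star$ be the largest $j$ such that $K_j$ contains at least $s_t$ remaining targets. This exists because $K_0=\R^d$.

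The $s_t$ targets removed in the round have keys less than $1-j^\star$, and so does every point of $U_t$. The locations of $U_t$ thus lie in $\bigcup_{j\ge j^\star}(K_j\cap G)$. Each set in this union contains the location of the anchor, so a polynomial that crosses the union crosses one of the sets. Lemma~\ref{lem:cut}(a) gives $q_t\le C2^{-j^\star}$.

By (\ref{eq:sym}), the anchor and the $r_t-1$ remaining targets are exchangeable given $\cF_t$. By Lemma~\ref{lem:cut}(b), at most $C2^{jk}s_t$ of these $r_t$ points lie in cells of $\cP_j$ that hold $s_t$ or fewer of them. If $j^\star<j$, then the anchor is such a point. Therefore
\[
\Pr(j^\star<j\mid\cF_t)\le C2^{jk}s_t/r_t,\qquad1\le j\le J.
\]
With $j_0:=\lfloor k^{-1}\log_2(r_t/s_t)\rfloor\in\{0,\dots,J\}$, and because $k\ge2$,
\begin{equation}\label{eq:cost}
\E(q_t\mid\cF_t)\le C2^{-j_0}+C\sum_{j=1}^{j_0}2^{j(k-1)}\frac{s_t}{r_t}\le C\Big(\frac{s_t}{r_t}\Big)^{1/k}.
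\end{equation}

\medskip\noindent{\em 4. Test polynomials.} By (\ref{eq:size}), and by (\ref{eq:integral}) with $a=3/(2k)\le3/4$,
\[
\sum_ts_t(s_t/r_t)^{1/k}\le CM^{1/(2k)}\sum_ts_tr_t^{-3/(2k)}\le CM^{1-1/k}.
\]
Now put $\lambda:=(u/M)^{1/2}/33$, so that $\lambda s_t\le1$ for $t\le T$. Using $e^x\le1+2x$ on $[0,1]$ and applying (\ref{eq:cost}) successively gives $\E\exp(\lambda\sum_{t\le T}s_tq_t)\le\exp(C\lambda M^{1-1/k})$. By Markov's inequality,
\begin{equation}\label{eq:total}
\sum_{t\le T}s_tq_t\le CM^{1-1/k}+u,
\end{equation}
except with probability at most $\exp(-u^{3/2}M^{-1/2}/33)$.

Suppose that (\ref{eq:total}) holds and that the first $T$ rounds take place. Since $\eta s_t\le1$, the total weight $\Phi_t:=\sum_{g\in\cT_b}e^{\eta\Lambda_t(g)}$ satisfies $\Phi_{t+1}\le\Phi_t(1+2\eta s_tq_t)$. For every $g\in\cT_b$, it follows that
\[
\Lambda_{T+1}(g)\le\eta^{-1}\log|\cT_b|+2\sum_{t\le T}s_tq_t,
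\]
and $\eta^{-1}\log|\cT_b|\le33M^{1/4}L\log(M+L)\le C\sqrt M$. The left side bounds the number of blocks from the first $T$ rounds that $g$ crosses. There are only $1+r_{T+1}\le1+u$ other blocks. Thus each member of $\cT_b$ crosses at most $C(M^{1-1/k}+u)$ blocks.

\medskip\noindent{\em 5. General polynomials.} Drop the conditioning of part 1. What follows is the random sampling argument of \citet{clarkson1987}. A tuple in $\cT_b^L$ is specified by $L$ signs and $L$ sets of $L-1$ indices from the list of functionals. There are at most $(M+L)^{L^2}$ specifications. Fix one, and condition on the at most $L^2$ test points that it involves. Its zone is then fixed (and is taken to be empty if the specification defines no tuple). The other test points, of which there are at least $M/2$, are exchangeable with the $M-1$ targets. Given that $m$ of these points lie in the zone, the probability that all $m$ are targets is at most $(2/3)^m$. Since $u\ge\sqrt M$, it follows that, except with probability at most
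\[
(M+L)^{L^2}(2/3)^u\le Ce^{-cu},
\]
every zone without test points contains fewer than $u$ targets. By Lemma~\ref{lem:peel}(b), such a zone contains at most $u+1$ blocks. Lemma~\ref{lem:test} and part 4 now give $\kappa\le LC(M^{1-1/k}+u)+u+1$. To finish, add the exceptional probabilities and note that $u\ge u^{3/2}M^{-1/2}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
The marks are almost surely distinct. Sort the $n$ observations by $\xi$, put $\xi_{(0)}:=0$ and $\xi_{(N)}:=1$, and let $I_h:=(\xi_{(n_{h-1})},\xi_{(n_h)})$. Let $\mathcal N$ be the null set of candidates that share a value of $\tau$ or $\xi$ with an observation. These candidates have rank $1$.

Any other candidate falls in batch $h$ if and only if its $\xi$ lies in $I_h$. In that case the test points and anchors of the batch are the first $2M_h$ observations, and the other members of the batch are the observations in positions $n_{h-1}+1,\dots,n_h-1$. None of these depends on the candidate. Let $S_{h,1},\dots,S_{h,M_h}$ be the blocks obtained with those $M_h-1$ observations as targets. By Lemma~\ref{lem:peel}(a),
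\begin{equation}\label{eq:focal}
A_n(n_{h-1}+v)\setminus\mathcal N=(S_{h,v}\times I_h)\setminus\mathcal N.
\end{equation}

(i) The sets in (\ref{eq:focal}) are nonempty by Lemma~\ref{lem:peel}(b). The scores of $Z_1,\dots,Z_N$ are exchangeable and almost surely form a permutation of $1,\dots,N$, so the rank is uniform. The identity for the contour is the one recalled in Section~\ref{sec:framework}.

(ii) Let $\kappa_h$ be the quantity in Lemma~\ref{lem:cross} for batch $h$, and fix $B\in\cS_b$. Call a focal set {\em bad} if it is $A_n(1)$, or it is the last of its batch, or its block is crossed by a polynomial defining $B$. The number $\beta$ of bad sets satisfies $1\le\beta\le1+H+b\sum_h\kappa_h$.

Each of the other $N-\beta$ focal sets lies wholly inside or wholly outside $B$, on the same side as the target that was removed to form its block. These targets are different observations, and they leave $\beta-1$ observations unaccounted for. If $m$ of these targets lie in $B$, then $N\Delta(B)\in[m,m+\beta]$ for all $\Delta\in\cred$. Likewise, $NP_n(B)=nP_n(B)+P_n(B)\in[m,m+\beta]$. Hence
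\begin{equation}\label{eq:count}
\sup_{\Delta\in\cred}\sup_{B\in\cS_b}|\Delta(B)-P_n(B)|\le\frac1N\Big(1+H+b\sum_{h=1}^H\kappa_h\Big).
\end{equation}

Sorting by $\xi$ puts the pairs $(y_i,\tau_i)$ in uniformly random order, so Lemma~\ref{lem:cross} applies to each batch $h\ge2$; also $\kappa_1\le2$. In terms of the Orlicz norm $\|X\|:=\inf\{a>0:\E\exp(|X/a|^{3/2})\le2\}$, the lemma states that
\[
\big\|(\kappa_h-CM_h^{1-1/k})_+\big\|\le CM_h^{1/3}.
\]
The triangle inequality and (\ref{eq:batches}) give $\|(\sum_h\kappa_h-CN^{1-1/k})_+\|\le CN^{1/3}$. Part (ii) follows from Markov's inequality and (\ref{eq:count}).

(iii) The lengths of $I_1,\dots,I_H$ are Dirichlet$(M_1,\dots,M_H)$. They are independent of the sorted pairs $(Y_i,\tau_i)$, which are iid. By Lemma~\ref{lem:peel}(c), the probabilities of the blocks of batch $h$ are Dirichlet$(1,\dots,1)$ given all earlier pairs, so these vectors are independent across batches. The first claim follows from (\ref{eq:focal}) and the aggregation property of the Dirichlet distribution.

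The class $\cS_b$ has Vapnik--Chervonenkis dimension at most $C$. Therefore \citep[Chapters 2--4]{devroye2001},
\[
\Pr\Big(\sup_{B\in\cS_b}|P_n(B)-P(B)|>Cn^{-1/2}+\epsilon\Big)\le e^{-2n\epsilon^2}.
\]
Combine this with (ii), using $\epsilon/2$ in each. This gives (\ref{eq:main}) for $\epsilon\le1$, since then $\epsilon^{3/2}\ge\epsilon^2$. For $\epsilon>1$ there is nothing to prove.
\end{pf}

\subsection{Optimality of the rate}

A focal set with appreciable probability must have appreciable width, and so it is split by many half-spaces. This observation gives a lower bound that applies to every nonconformity measure, including one designed with knowledge of $P$.

\begin{theorem}\label{thm:lower}
Let $Y_1,\dots,Y_n$ be iid from $P$, and suppose that some $k\ge2$ coordinates of $Y_1$ have a joint law that is not singular with respect to Lebesgue measure on $\R^k$. There is a $c_P>0$ with the following property. For every $n$, and every nonconformity measure with nonempty focal sets, with or without marks, some nonrandom coordinate half-space $B$ satisfies
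\[
\E\{\overline\mu(B)-\underline\mu(B)\}\ge\frac{c_P}{N}\Big(\E\sum_{v=1}^NP\{A_n(v)\}^2\Big)^{-(1-1/k)}.
\]
In particular, if each coverage is beta$(1,n)$, then
\[
\E\sup_{\Delta\in\cred}|\Delta(B)-P(B)|\ge\tfrac14c_PN^{-1/k}.
\]
\end{theorem}
\begin{pf}
Let $\pi$ be the projection onto the $k$ coordinates. For some $\ell<\infty$ there is a Borel set $U\subseteq[-\ell,\ell]^k$ on which the law of $\pi Y_1$ has a density bounded by $\ell$ and total mass $m>0$. Put $A'_v:=A_n(v)\cap\{\pi y\in U\}$ and $p_v:=P(A'_v)$. Let $w_{v,j}$ be the supremum minus the infimum of $(\pi y)_j$ over $A'_v$, or zero if $A'_v$ is empty. Then $p_v\le\ell\prod_jw_{v,j}$, and so $k^{-1}\sum_jw_{v,j}\ge(p_v/\ell)^{1/k}$.

The set $A_n(v)$ meets both $B_{j,a}:=\{(\pi y)_j\le a\}$ and its complement for all $a$ in a subinterval of $[-\ell,\ell]$ of length $w_{v,j}$. The average imprecision of $B_{j,a}$, over $j\le k$ and $a\in[-\ell,\ell]$, is thus at least $(2\ell^{1+1/k}N)^{-1}\sum_vp_v^{1/k}$. By H\"older's inequality,
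\[
m=\E\sum_vp_v\le\Big(\E\sum_vp_v^{1/k}\Big)^{k/(2k-1)}\Big(\E\sum_vp_v^2\Big)^{(k-1)/(2k-1)}.
\]
Since $p_v\le P\{A_n(v)\}$, the first claim holds for some $(j,a)$, with $c_P=m^{2-1/k}/(2\ell^{1+1/k})$. For beta coverages, $\E\sum_vP\{A_n(v)\}^2=2/(N+1)\le2/N$. The second claim follows because one of $\underline\mu(B)$ and $\overline\mu(B)$ differs from $P(B)$ by at least half of the imprecision.
\end{pf}

The exponent in Theorem~\ref{thm:main} is therefore sharp for each $k\in\{2,\dots,d\}$. When $k=d$, it is sharp at every distribution with a density, and not only in the worst case. For $d=1$, the rate $n^{-1/2}$ is already optimal for estimating a single probability.

\subsection{Connection to split conformal prediction}

In split CP, part of the sample is used to choose the score. For continuous data this device makes the marks unnecessary.

\begin{corollary}\label{cor:split}
Let $Y_1,\dots,Y_n$, with $n\ge5$, be iid from $P$ and satisfy Assumption~\ref{ass:variety}, and suppose that their first coordinate has a continuous distribution. Put $M:=\lfloor(n+1)/3\rfloor$. There is a nonrandomized nonconformity measure on $\R^d$, trained on $2M$ observations and calibrated on $M-1$ others, whose $M$ focal sets partition $\R^d$, have Dirichlet$(1,\dots,1)$ coverages, and satisfy (\ref{eq:main}).
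\end{corollary}
\begin{pf}
Let $\tau(y)$ be the logistic function of the first coordinate of $y$. Apply Algorithm~\ref{alg:peel} once, to the points $(y,\tau(y))$, with the training observations as test points and anchors. Set all scores to $0$ if marks are tied. The focal sets are $\{y:(y,\tau(y))\in S_v\}$, except that a $P$-null set is moved into the first. Lemma~\ref{lem:peel}(c) gives the coverages, and hence nonemptiness. The argument for (\ref{eq:count}) applies with one batch and with the empirical measure of the targets. Lemma~\ref{lem:cross} then gives (\ref{eq:main}) as before.
\end{pf}

The ranks of $\Psi^\star$ are designed for consistency, and not to produce small prediction sets. The two aims can be combined. Let $\sigma:\R^d\to\R$ be any Borel score function, possibly fitted on independent data. Break its ties with a third uniform mark, and call the resulting conformal rank the {\em $\sigma$-rank}.

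\begin{corollary}\label{cor:prescribed}
Let $Y_1,\dots,Y_n$ be iid from $P$ and satisfy Assumption~\ref{ass:variety}, and fix integers $0=a_0<a_1<\dots<a_m=N$. There is a nonconformity measure with Dirichlet$(1,\dots,1)$ coverages such that
\[
\E\sup_{\Delta\in\cred}\sup_{B\in\cS_b}|\Delta(B)-P(B)|\le C(m/n)^{1/k},
\]
and such that, for each $l$, a candidate whose marks differ from those of the data has rank at most $a_l$ if and only if its $\sigma$-rank is at most $a_l$.
\end{corollary}
\begin{pf}
Let group $l$ consist of the $N_l:=a_l-a_{l-1}$ points with $\sigma$-ranks $a_{l-1}+1,\dots,a_l$. Rank each group by $\Psi^\star$ for $N_l$ points (trivially if $N_l=1$), and add $a_{l-1}$. Set all scores to $0$ if any marks are tied. The claim about ranks is immediate.

A candidate falls in group $l$ when it lies between the $a_{l-1}$-th and $a_l$-th observations in the $\sigma$-order, with the obvious conventions at the ends. Its companions are then the $N_l-1$ observations strictly between those two. The probabilities of these $m$ regions are Dirichlet$(N_1,\dots,N_m)$. Given the separating observations, the groups are independent iid samples from the corresponding conditional laws. Theorem~\ref{thm:main}(iii) and aggregation give the coverages.

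Given the locations and the third marks, each group is a fixed data set. By the proof of Theorem~\ref{thm:main}(ii), the largest number of bad focal sets over $B\in\cS_b$ has expectation at most $C\sum_lN_l^{1-1/k}\le Cm^{1/k}N^{1-1/k}$. The argument for (\ref{eq:count}), together with $\E\sup_{B\in\cS_b}|P_n(B)-P(B)|\le Cn^{-1/2}$, completes the proof.
\end{pf}

For example, the $90\%$, $95\%$, and $99\%$ CP sets of a preferred score can all be kept exactly, as GF prediction sets, while the credal set converges at rate $n^{-1/k}$. This includes the score $|y|$ of Section~\ref{sec:framework}, whose own credal set does not converge.

\section{Concluding remarks}\label{sec:conclusion}

Exact conformal ranks, Dempster--Hill coverages, and distribution-free consistency of the whole credal set are compatible in every dimension, at the sharp rate $n^{-1/\max\{d,2\}}$. Since the bounds hold over all of $\cred$, they apply to any pignistic transformation that selects a member of it. They also extend to expectations. If a loss takes values in $[0,1]$ and its superlevel sets belong to $\cS_b$, then integration over the levels shows that its GF upper risk \citep{williamsliu2024} differs from its true risk by at most the supremum in (\ref{eq:main}).

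The construction is a theoretical one. Its constants are large and have not been made explicit, and no claim is made about the cost of computing the partitions. It also remains open whether a nonconformity measure that uses neither marks nor sample splitting can attain the same rate uniformly over continuous distributions.

\appendix
\section{Measurability}

Fix $M$ and the countably-valued quantities in Algorithm~\ref{alg:peel}: which sets of functionals are linearly independent, which test polynomials coincide, $\delta$, the indices of the selected anchors, and the integers $\Lambda_t(g)$. The test polynomials are then semialgebraic functions of the test points. The choices in Lemma~\ref{lem:cut} are the levels $\theta$, the polynomials $f_D$, and the direction $w$. Each is the choice of a point in a nonempty fiber of a semialgebraic set, because the degrees are bounded and the connected components of a semialgebraic family again form a semialgebraic family. By definable choice \citep[Chapters 3 and 6]{vandendries1998}, these choices can be made by semialgebraic, and hence Borel, functions. Such functions are fixed throughout. The blocks then form semialgebraic families, so the scores and the crossing numbers are Borel. The remaining suprema over $B\in\cS_b$, and the functions $\underline\mu$ and $\overline\mu$ for a general Borel nonconformity measure, involve only projections of Borel sets and are universally measurable.

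\end{document}
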